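\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[algo2e,ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SSA}{\texttt{Shuffled-SARAH}}

\title{\textbf{Shuffled SARAH can cycle without a full gradient}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\SSA{} avoids full gradients by starting each epoch from the average of the stochastic gradients of the previous one. We determine what this substitution costs. On $n$ identical $L$-smooth, $\mu$-strongly convex terms, where the full-gradient version is gradient descent, the method converges for small steps and, if $n\gtrsim\kappa=L/\mu$, for large ones. It can cycle for every step-size between the orders $1/(nL)$ and $1/(n\mu)$. Consequently its tuned worst-case complexity is $\Theta(n\kappa\log\frac1\varepsilon)$ when $n\lesssim\kappa$, for every shuffling rule and however similar the terms are. It drops to $O(n\log\frac1\varepsilon)$ when $n\gtrsim\kappa$ and the Hessians of the terms differ by $\delta\lesssim\mu$. A correction of the average, which needs no extra gradients, removes the cycles and gives $O((n+\kappa+n\delta/\mu)\log\frac1\varepsilon)$.
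\end{abstract}

\section{Introduction}

We study the finite-sum problem
\begin{equation}\label{prob}
\min_{w\in\R^d}\Big\{P(w):=\frac1n\sum_{i=1}^n f_i(w)\Big\},
\end{equation}
with convex $L$-smooth terms and a $\mu$-strongly convex average. We write $\kappa=L/\mu$.

SARAH \cite{sarah} updates its search direction recursively and periodically resets it to the full gradient. Beznosikov and Tak\'a\v{c} \cite{bt} run it through a permutation of the data and reset the direction to the average of the stochastic gradients from the preceding pass. They call this method \SSA{}, and its counterpart with full gradients \texttt{RR-SARAH}. For both they prove the complexity $O((n\kappa+n^2\delta/\mu)\log\frac1\varepsilon)$, where $\delta$ bounds the differences between the Hessians of the terms. The identical bounds suggest that the substitution is free.

The case $\delta=0$ puts this to a test. There the order of the data is irrelevant after the first epoch. \texttt{RR-SARAH} is gradient descent, and with step-size $1/L$ it needs $O((n+\kappa)\log\frac1\varepsilon)$ calls. The bound for \SSA{} remains $O(n\kappa\log\frac1\varepsilon)$, because it requires a step-size of order $1/(nL)$. We therefore ask:
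\begin{center}
\emph{Does the aggregated gradient tolerate the step-sizes that the full gradient permits?}
\end{center}

\subsection{Brief Literature Review}

\paragraph{Shuffling and variance reduction.}
The usual orders are Random Reshuffling (\textbf{RR}), Shuffle-Once (\textbf{SO}) and the fixed cyclic order (\textbf{IG}). Averaging the gradients of the previous epoch goes back to AVRG \cite{avrg}. Medyakov et al.\ \cite{med} obtain $O(n\kappa\log\frac1\varepsilon)$ without full gradients, both for the AVRG update and for SARAH with its correction damped by $1/n$. The same complexity is reached with a table of $n$ vectors \cite{huang} and with full gradients \cite{adj}. It is the best published bound we know that holds for every order. Under random orders and with full gradients, \cite{mal} improves on it when $n>\kappa$ and each term is strongly convex.

\paragraph{Large steps.}
The guarantees of \cite{avrg,bt,med} all use step-sizes $O(1/(nL))$. For plain SGD with \textbf{RR}, this restriction was recently shown to be unnecessary \cite{liu}. We know of no lower bound that settles the matter for the aggregated gradient.

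\paragraph{Cycles.}
A method can be stable on all quadratics and still cycle on a smooth strongly convex function. This is known for the heavy-ball method \cite{lrp}, and we borrow from \cite{gtd} the idea of seeking a cycle on the roots of unity. Our example also uses the known fact that gradient curves of convex functions can spiral \cite{dls,bp}.

\begin{table}[h]
\centering\small
\begin{tabular}{llcl}
\toprule
Method & Reference & Full gradient & Complexity\\
\midrule
\texttt{RR-SARAH} & \cite{bt} & yes & $O(n\kappa+n^2\delta/\mu)$\\
Adjusted Shuffling SARAH & \cite{adj} & yes & $O(n\kappa)$\\
\SSA & \cite{bt} & no & $O(n\kappa+n^2\delta/\mu)$\\
No Full Grad SVRG, SARAH & \cite{med} & no & $O(n\kappa)$\\
\midrule
\SSA, $n\lesssim\kappa$ or $\delta\gtrsim\mu$ & this paper & no & $\Theta(n\kappa)$\\
\SSA, $n\gtrsim\kappa$ and $\delta\lesssim\mu$ & this paper & no & $O(n)$\\
Algorithm \ref{alg} & this paper & no & $O(n+\kappa+n\delta/\mu)$\\
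\bottomrule
\end{tabular}
\caption{Calls of terms $f_i$ in the worst order, with the factor $\log\frac1\varepsilon$ omitted. All methods store $O(d)$ numbers.}
\end{table}

\subsection{Contribution}

Our main result answers the question negatively. For every step-size in a window from order $1/(nL)$ to order $1/(n\mu)$, \SSA{} cycles on a problem in $\R^3$ whose terms are all identical (Theorem \ref{th:cycle}). We also prove convergence on both sides of the window (Theorem \ref{th:upper}), so the set of safe step-sizes need not be an interval.

Together these results give the worst-case complexity of the unmodified method (Corollary \ref{cor}). The term $n^2\delta/\mu$ of \cite{bt} can be deleted, but the term $n\kappa$ is unavoidable for $n\lesssim\kappa$, even at $\delta=0$. In that regime, skipping the full gradient costs a factor of order $n$. The lower bound also applies to No Full Grad SVRG \cite{med}. Finally, Theorem \ref{th:fix} shows how to recover the loss.

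\section{\SSA}

\subsection{The Error of the Aggregated Gradient}

\paragraph{The method.}
Epoch $s\ge1$ starts from $w^0=w_s$ and $v^0=v_s$, takes a permutation $\pi$ of $[n]$, and computes
\begin{equation}\label{method}
\begin{aligned}
w^{i+1}&=w^i-\eta v^i &&(0\le i\le n),\\
v^i&=v^{i-1}+\nabla f_{\pi^i}(w^i)-\nabla f_{\pi^i}(w^{i-1}) &&(1\le i\le n),\\
w_{s+1}&=w^{n+1},\qquad v_{s+1}=\frac1n\sum_{i=1}^n\nabla f_{\pi^i}(w^i).
\end{aligned}
\end{equation}
Epoch $0$ has no earlier average. As in \cite{bt}, it sets $w^1=w^0=w_0$ and uses the directions
\begin{equation}\label{first}
v^i=\frac1i\sum_{j=1}^i\nabla f_{\pi^j}(w^j)+\sum_{j=1}^i\big(\nabla f_{\pi^j}(w^j)-\nabla f_{\pi^j}(w^{j-1})\big).
\end{equation}
Throughout, we write
\[
T=(n+1)\eta,\qquad e_s=v_s-\nabla P(w_s).
\]

\paragraph{An intuition.}
If all terms equal $P$, then $v^i=\nabla P(w^i)+e_s$. An epoch is thus gradient descent on the tilted function $P+\ip{e_s}{\cdot}$. The next tilt is the average direction of the epoch minus its final direction.

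On a quadratic, with $\eta\le1/L$, this difference is no longer than the average direction. On other convex functions, the direction can reverse in the last moments of the epoch while losing little of its length. The average hardly registers the reversal, so the next tilt is large. In our example this tilt pushes the iterate along one edge of a hexagonal level set, and the direction reverses again at the next vertex.

\paragraph{Correcting the average.}
The trouble is that each gradient enters the average at the point where it was computed. Algorithm \ref{alg} moves the average along with the iterate, using the differences that SARAH computes anyway. Line \ref{line} is the recursion of STORM \cite{storm} with weight $1/i$, as in ROOT-SGD \cite{root}. Here it only prepares the start of the next epoch.

\begin{algorithm2e}[h]
\caption{\texttt{Transported-SARAH}}\label{alg}
\textbf{Input:} step-size $\eta>0$, arbitrary $w_0,v_0\in\R^d$\;
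\For{$s=0,1,2,\dots$}{
$w^0=w_s$, \ $v^0=v_s$, \ $\tilde v=0$; take any permutation $\pi$ of $[n]$\;
\For{$i=1,\dots,n$}{
$w^i=w^{i-1}-\eta v^{i-1}$\;
$d_i=\nabla f_{\pi^i}(w^i)-\nabla f_{\pi^i}(w^{i-1})$, \ $v^i=v^{i-1}+d_i$\;
$\tilde v=\frac{i-1}{i}(\tilde v+d_i)+\frac1i\nabla f_{\pi^i}(w^i)$\label{line}\;
}
$w_{s+1}=w^n$, \ $v_{s+1}=\tilde v$\;
}
\end{algorithm2e}

\section{Theoretical Analysis}\label{theory}

We work in the setting of \cite{bt}. Norms are Euclidean for vectors and operator norms for matrices.

\begin{assumption}\label{ass}
Each $f_i$ is convex, twice continuously differentiable and $L$-smooth. The function $P$ is $\mu$-strongly convex, with minimizer $w^*$ and minimum $P^*$. For all $i$ and $w$, we have $\|\nabla^2f_i(w)-\nabla^2P(w)\|\le\delta/2$.
\end{assumption}

The first theorem gives two ranges of safe step-sizes.

\begin{theorem}\label{th:upper}
Under Assumption \ref{ass}, \SSA{} satisfies the following for all $s\ge1$ and all permutations.
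\begin{itemize}
\item[(i)] If $T\le 1/(5L)$, then $V_s=P(w_s)-P^*+2T\|e_s\|^2$ obeys $V_{s+1}\le(1-\mu T/2)V_s$.
\item[(ii)] If $64/(n\mu)\le\eta\le1/L$ and $\delta\le\mu/32$, put $\theta=\frac{4}{n\eta\mu}+\frac{2\delta}{\mu}$. Then $N_s=\sqrt\theta\,\|v_s\|+\|e_s\|$ obeys $N_{s+1}\le(\sqrt\theta+\theta)N_s\le N_s/2$.
\end{itemize}
\end{theorem}

The gap between these ranges is real.

\begin{theorem}\label{th:cycle}
There are absolute constants $C_1,c_1>0$ with the following property. Suppose that $\eta\le4/L$ and
\[
\frac{C_1}{L}\le T\le\frac{c_1}{\mu}.
\]
Then there are an $L$-smooth, $\mu$-strongly convex function $P\in C^\infty(\R^3)$ and a point $w_0$ such that \SSA{} on $f_1=\dots=f_n=P$ does not converge. For $s\ge1$, the first two coordinates of $w_s-w^*$ run periodically through the vertices of a regular hexagon of radius $1$.
\end{theorem}

To state the complexity, let $\rho(\eta)$ be the supremum of $\limsup_s\|w_s-w^*\|^{1/s}$ over all problems satisfying Assumption \ref{ass}, all starting points and all sequences of permutations. Put $\rho^*=\inf_{\eta>0}\rho(\eta)$.

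\begin{corollary}\label{cor}
There is an absolute constant $C$ such that the following hold for $\kappa\ge C$.
\begin{itemize}
\item[(a)] If $n\le\kappa/C$ or $\delta\ge C\mu$, then $1-C/\kappa\le\rho^*\le1-1/(20\kappa)$.
\item[(b)] If $n\ge64\kappa$ and $\delta\le\mu/32$, then $\rho^*\le1/2$.
\end{itemize}
Thus, as $\varepsilon\to0$, the best constant step-size needs $\Theta(n\kappa\log\frac1\varepsilon)$ calls in case (a) and $O(n\log\frac1\varepsilon)$ calls in case (b).
\end{corollary}

The corrected method has no such gap.

\begin{theorem}\label{th:fix}
Under Assumption \ref{ass}, run Algorithm \ref{alg} with $\eta\le\min\{\frac1{2L},\frac1{6n\delta},\frac1{2n\mu}\}$. Let $Q_s=\eta\sum_{i=0}^{n-1}\|v^i\|^2$, computed in epoch $s$. Then for $s\ge1$ and all permutations,
\[
P(w_{s+1})-P^*+\tfrac1{16}Q_s\le(1-\eta\mu)^n\big(P(w_s)-P^*+\tfrac1{16}Q_{s-1}\big).
\]
With the largest such $\eta$, reaching $P(w_s)-P^*\le\varepsilon$ takes $O((n+\kappa+n\delta/\mu)\log\frac1\varepsilon)$ calls.
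\end{theorem}

\paragraph{The role of the order.}
For $n\le\kappa/C$, the lower bound uses identical terms. It therefore holds for \textbf{RR}, \textbf{SO}, \textbf{IG} and any adaptive order. The lower bound for $\delta\ge C\mu$ uses \textbf{IG}, and we make no claim about random orders when $n>\kappa/C$.

\paragraph{The choice of $n$.}
For $\delta\le\mu/32$, the cost is not monotone in $n$. It is of order $\kappa^2\log\frac1\varepsilon$ at $n=\lfloor\kappa/C\rfloor$, and $O(\kappa\log\frac1\varepsilon)$ at $n=\lceil64\kappa\rceil$. In this range, repeating each term several times per epoch improves the worst-case complexity.

\paragraph{Limitations.}
On quadratics with $\delta=0$, the method converges for every $\eta\le1/L$ (Lemma \ref{lem:quad}). Linearizing at $w^*$ therefore cannot reveal the failure. Theorem \ref{th:cycle} is a worst-case statement: its window opens only at an enormous condition number, which we have not computed, and we do not claim that the cycle attracts nearby points. For this reason we report no experiments.

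\appendix

\section{Missing proofs for Section \ref{theory}: lower bounds}

\subsection{Quadratics}

\begin{lemma}\label{lem:quad}
Let $f_1=\dots=f_n=\frac h2w^2$ on $\R$, with $h>0$ and $w_0=1$.
\begin{itemize}
\item[(a)] If $hT\le1/4$, all iterates are positive, and they decrease strictly after the idle first step. Moreover $w_{s+1}\ge(1-2hT)w_s$.
\item[(b)] If $\eta h\le1$, then $(w_s,v_s)\to0$ from any state $(w_1,v_1)$.
\item[(c)] For all but finitely many $h>4/\eta$, the sequence $w_s$ is unbounded.
\end{itemize}
\end{lemma}

\begin{proof}
Put $q=1-\eta h$. In epochs $s\ge1$ we have $v^i=q^iv_s$.

(a) In epoch $0$, induction on $i$ in \eqref{first} gives $w^i\in[1-hT,1]$ and $v^i\in[h/2,h]$. Hence $0<v_1\le h\le2hw_1$. Now suppose that $0<v_s\le2hw_s$. The iterates of epoch $s$ decrease, and $w_{s+1}\ge w_s-Tv_s\ge(1-2hT)w_s\ge w_s/2$. So $0<v_{s+1}\le hw_s\le2hw_{s+1}$.

(b), (c) We have $hw^i=hw_s+(q^i-1)v_s$ for $i\le n+1$. With $m=\frac1n\sum_{i=1}^nq^i$, an epoch therefore multiplies $(hw_s,v_s)$ by
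\begin{equation}\label{matrix}
\begin{pmatrix}1&q^{n+1}-1\\1&m-1\end{pmatrix},\qquad\text{with characteristic polynomial}\quad z^2-mz+m-q^{n+1}.
\end{equation}
For $0\le q<1$, this polynomial is positive at $\pm1$ and its constant term lies in $[0,1)$. Both roots then lie in the open unit disc, which proves (b).

For $q<-3$, we have $|m|\le|q|^n$, so $|m-q^{n+1}|>1+|m|$. Both roots then lie outside the closed unit disc. The point $w_1$ is a polynomial in $h$ that equals $1$ at $h=0$, so it vanishes for only finitely many $h$. For the other $h$, the state is unbounded. So is $w_s$, because $v_s$ is a fixed multiple of $w_{s+1}-w_s$.
\end{proof}

\subsection{A polygonal epoch}

We first build one epoch in continuous time, on a piecewise affine function. Its endpoint has an adjustable offset $r$, which will later absorb the errors of smoothing and discretization.

Identify $\R^2$ with $\C$, so that $\ip pq=\operatorname{Re}(p\bar q)$. Let $\omega=\exp(\ii\pi/3)$ and note that $\omega-\omega^2=1$. Put $K=27$.

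\begin{lemma}\label{lem:poly}
There is $r_0>0$ with the following property. For $|r|\le r_0$ there are a vector $e\in\C$ and $6K$ affine functions, depending continuously on $r$, such that:
\begin{itemize}
\item[(a)] the family of affine functions is invariant under rotation by $\omega$;
\item[(b)] exactly one of them is maximal at the point $\omega$, and its gradient $g_0$ satisfies $(1+\omega)(g_0+e)=1+g_0$;
\item[(c)] for their maximum $F$, there is a polygonal path with $y(0)=\omega$, $y(1)=\omega^2-r$ and $-\dot y(t)-e\in\partial F(y(t))$ for almost every $t$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: directions.} Let $\beta=(4/5)^{1/25}$ and $Y=5/(2\sqrt3)$. For parameters $(a,\nu)\in\C\times\R$, define $e=1+\nu-\ii Y$ and
\[
p_0=\bar\omega(1-e),\qquad p_1=a,\qquad p_j=\big(\beta\exp(\ii\pi/25)\big)^{j-1}\ \ (2\le j\le26),\qquad p_K=1-\omega e.
\]
Put $g_j=p_j-e$. Then $g_K=\omega g_0$ and $(1+\omega)p_0=1+g_0$. The second identity is the equation in (b).

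At $(a,\nu)=(1,0)$ we have
\[
p_0=\tfrac54+\tfrac{5}{4\sqrt3}\ii,\qquad p_{26}=-\tfrac45,\qquad p_K=-\tfrac34-\tfrac1{4\sqrt3}\ii,\qquad g_1=\omega p_0=\ii Y.
\]
The following strict inequalities hold there, and hence for all nearby parameters:
\begin{align}
\ip{p_j-p_{j+1}}{p_{j+1}}&>0 &&(0\le j<K),\label{A}\\
\ip{p_j-p_K}{\omega p_0}&>0 &&(1\le j<K),\label{B}\\
\ip{g_j}{1}<0&<\ip{g_j}{\omega} &&(2\le j\le K).\label{Cc}
\end{align}
For $j=0$ and $j=26$, inequality \eqref{A} reads $\frac54>1$ and $\frac35>\frac7{12}$. For the other $j$ it reads $\cos(\pi/25)>\beta$, which follows from $\cos^{25}(\pi/25)\ge1-\pi^2/50>\frac45$. By Cauchy--Schwarz, \eqref{A} implies $|p_0|>|p_1|>\dots>|p_K|$. Inequality \eqref{B} holds because $\operatorname{Im}p_j\ge0>\operatorname{Im}p_K$. For \eqref{Cc}, use $\operatorname{Re}p_j<1=\operatorname{Re}e$ and $\ip{p_j}\omega\ge-\frac12>-\frac34=\ip e\omega$.

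\emph{Step 2: closing the path.} For small $\lambda$, take the durations
\[
\tau_0=\lambda,\qquad\tau_j=\lambda^j\ \ (2\le j\le K),\qquad\tau_1=1-\sum_{j\ne1}\tau_j.
\]
Determine $(a,\nu)$ from
\begin{equation}\label{close}
\sum_{j=0}^K\tau_jp_j=1+r,\qquad\sum_{j=0}^K\tau_j|p_j|^2=1+\nu+\ip{p_K}r.
\end{equation}
At $\lambda=r=0$ these equations are $a=1$ and $|a|^2=1+\nu$, and their Jacobian in $(a,\nu)$ is invertible. The implicit function theorem gives a smooth solution near $(1,0)$ for all small $(\lambda,r)$.

Define nodes $y_0=\omega$ and $y_{j+1}=y_j-\tau_jp_j$, so that $y_{K+1}=\omega^2-r$. Let $\ell_j$ be the affine function with gradient $g_j$, normalized by $\ell_0(y_0)=0$ and $\ell_j(y_j)=\ell_{j-1}(y_j)$. By \eqref{close},
\[
\ell_K(\omega^2)=-\sum_j\tau_j\ip{p_j-e}{p_j}+\ip{g_K}r=0.
\]
Together with $g_K=\omega g_0$, this gives $\ell_0(y)=\ell_K(\omega y)$. Our family consists of the functions $y\mapsto\ell_j(\omega^{-m}y)$ with $1\le j\le K$ and $0\le m\le5$. It satisfies (a) and contains $\ell_0$.

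\emph{Step 3: the maximal pieces.} We claim that for $r=0$ and small $\lambda>0$, the maximal functions are exactly
\begin{equation}\label{claim}
\ell_0\ \text{at }y_0,\qquad\ell_{l-1}\text{ and }\ell_l\ \text{at }y_l\ \ (1\le l\le K),\qquad\ell_K\ \text{at }y_{K+1}.
\end{equation}
Set $y_{K+2}=\omega y_1=y_{K+1}-\lambda\omega p_0$ and $\ell_{K+1}(y)=\ell_1(\bar\omega y)$. Since $y_{K+1}=\omega y_0$, symmetry lets us check only the nodes $y_2,\dots,y_{K+2}$. At the last of them, $\ell_K$ and $\ell_{K+1}$ agree and must be the two maximal functions.

As $\lambda\to0$, all these nodes tend to $\omega^2$, and $\ell_j(y)\to\ip{g_j}{y-\omega^2}$ for $1\le j\le K$. The hexagon with vertices $\omega^m$ lies in the cone with apex $\omega^2$ spanned by $1$ and $-\omega$. By \eqref{Cc}, the limit of $\ell_j$ for $j\ge2$ is negative at the five vertices other than $\omega^2$. The limit of $\ell_1$ has gradient $\ii Y$, so it is negative at the four vertices other than $\omega$ and $\omega^2$. At our nodes, then, $\ell_1,\dots,\ell_{K+1}$ tend to $0$, and every other member of the family has a negative limit.

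It remains to compare $\ell_1,\dots,\ell_{K+1}$. Let $1\le j\le K$ and $2\le l\le K+1$. If $l\ge j+2$, then by \eqref{A}
\[
\ell_{l-1}(y_l)-\ell_j(y_l)=\sum_{k=j+1}^{l-1}\tau_k\ip{p_j-p_k}{p_k}=\lambda^{j+1}\big(\ip{p_j-p_{j+1}}{p_{j+1}}+O(\lambda)\big)>0.
\]
If $l\le j-1$, then the decreasing norms give
\[
\ell_{l-1}(y_l)-\ell_j(y_l)=\sum_{k=l}^{j-1}\tau_k\ip{p_k-p_j}{p_k}>0.
\]
At the last node, for $1\le j<K$, inequality \eqref{B} gives
\[
(\ell_K-\ell_j)(y_{K+2})=(\ell_K-\ell_j)(y_{K+1})+\lambda\ip{p_j-p_K}{\omega p_0}>0.
\]
Finally, $(\ell_K-\ell_{K+1})(y_{K+1})=(\ell_0-\ell_1)(y_0)=\lambda\ip{p_0-p_1}{p_0}$. The nodes $y_2,\dots,y_{K+1}$ lie within $O(\lambda^2)$ of each other, so
\[
\ell_{l-1}(y_l)-\ell_{K+1}(y_l)=\lambda\ip{p_0-p_1}{p_0}+O(\lambda^2)>0.
\]
This proves \eqref{claim}.

\emph{Step 4: varying $r$.} Fix such a $\lambda$. The ties in \eqref{claim} hold by construction for every $r$, and the finitely many strict inequalities persist for $|r|\le r_0$. This gives (b). The function $\ell_j$ is maximal at both ends of $[y_j,y_{j+1}]$, hence on the whole segment. Traversing these segments with velocities $-p_j$ gives (c).
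\end{proof}

\subsection{The discrete cycle}

\begin{lemma}\label{lem:cycle}
There are absolute constants $\gamma\in(0,1/4]$, $L_0$ and $n_0$ with the following property. For every $n\ge n_0$ there are an $L_0$-smooth, $\gamma$-strongly convex function $P_0\in C^\infty(\C)$, minimized at $0$, and a vector $v\in\C$, such that the recursion \eqref{method} with $f_i=P_0$, $T=1$ and $(w_1,v_1)=(\omega,v)$ gives $w_s=\omega^s$ for all $s\ge1$.
\end{lemma}

\begin{proof}
For the family of Lemma \ref{lem:poly}, put
\[
F_\gamma=\gamma\log\sum_\ell\exp(\ell/\gamma),\qquad P^r(y)=F_\gamma(y)+\frac\gamma2|y|^2.
\]
Let $G$ bound the gradients of all the affine functions for $|r|\le r_0$. Then $F_\gamma$ is convex and $(G^2/\gamma)$-smooth, with $|\nabla F_\gamma|\le G$ and $0\le F_\gamma-F\le\gamma\log(6K)$. The function $P^r$ is invariant under rotation by $\omega$, so its minimizer is $0$.

Consider one epoch on $P^r$ from the state $(\omega,v)$. Its steps are $w^{i+1}=w^i-\eta(\nabla P^r(w^i)+\hat e)$, where $\hat e=v-\nabla P^r(\omega)$. Summing them and using $n\eta=1-\eta$ shows that the next state $(w^+,v^+)$ satisfies
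\begin{equation}\label{vplus}
v^+=\frac{\omega-w^+-v}{1-\eta}+\nabla P^r(\omega).
\end{equation}
Choose
\[
v=\frac{1+(1-\eta)\nabla P^r(\omega)}{1+(1-\eta)\omega}.
\]
By \eqref{vplus}, $w^+=\omega^2$ then implies $v^+=\omega v$. It remains to find $r$ with $w^+=\omega^2$.

By Lemma \ref{lem:poly}(b) and compactness, $\nabla P^r(\omega)\to g_0$ as $\gamma\to0$, uniformly in $r$. The equation in (b) then gives $\hat e\to e$ uniformly as $(\gamma,\eta)\to(0,0)$. Since $|w^{i+1}|\le(1+\eta\gamma)|w^i|+O(\eta)$, the iterates and directions are bounded uniformly in $r$, $n$ and $\gamma\le1/4$.

Let $W(t)$ interpolate the iterates linearly, with $W(i\eta)=w^i$. Let $y(t)$ be the path of Lemma \ref{lem:poly}(c), and put $g(t)=-\dot y(t)-e$. For any $w$, convexity of $F_\gamma$ and $F$ gives
\[
\ip{\nabla F_\gamma(w)-g(t)}{w-y(t)}\ge(F_\gamma-F)(w)-(F_\gamma-F)(y(t))\ge-\gamma\log(6K).
\]
Hence, for almost every $t\in[i\eta,(i+1)\eta]$,
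\[
\frac12\frac{d}{dt}|W-y|^2=-\ip{W-y}{\nabla F_\gamma(w^i)-g(t)+\gamma w^i+\hat e-e}\le O(\eta+\gamma+|\hat e-e|).
\]
Since $W(0)=y(0)$, we can fix $\gamma$ and $n_0$ so that $|w^+-(\omega^2-r)|\le r_0$ for all $n\ge n_0$ and $|r|\le r_0$.

The continuous map $r\mapsto w^+-\omega^2+r$ thus sends the disc $|r|\le r_0$ into itself. By Brouwer's theorem it has a fixed point, and there $w^+=\omega^2$. Take $P_0=P^r$ for this $r$, and $L_0=G^2/\gamma+\gamma$. One epoch rotates the state by $\omega$, and by symmetry so does every later epoch.
\end{proof}

\paragraph{Proof of Theorem \ref{th:cycle}.}
First let $T=1$ and $n\ge n_0$. We add a third coordinate so that the prescribed first epoch \eqref{first} leads into the cycle.

Let $\zeta^1>\dots>\zeta^{n+1}>0$ be the iterates of epoch $0$ on $\frac\gamma2z^2$, started at $1$. By Lemma \ref{lem:quad}(a), all later iterates lie in $(0,\zeta^{n+1})$. For a large $Z$, define
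\[
x^i=\omega+(n+1-i)\eta v,\qquad X^i=(x^i,Z\zeta^i),\qquad R=\frac Z2\min_{1\le i\le n}(\zeta^i-\zeta^{i+1}).
\]
Let $\chi$ be a smooth function supported in the open unit ball of $\R^3$ and equal to $1$ near $0$. For $w=(x,z)\in\C\times\R$, put
\[
P(w)=P_0(x)+\frac\gamma2z^2+\sum_{i=1}^n\ip{v-\nabla P_0(x^i)}{x-x^i}\,\chi\Big(\frac{w-X^i}{R}\Big).
\]
The $n$ bumps have disjoint supports, all contained in $\{z>Z\zeta^{n+1}\}$. Their Hessians have norm $O(1/Z)$, which is at most $\gamma/2$ for large $Z$. So $P$ is $(\gamma/2)$-strongly convex and $(L_0+\gamma)$-smooth, and its minimizer is $0$.

Start at $w_0=X^1$. We have $\nabla P(X^i)=(v,\gamma Z\zeta^i)$ for $1\le i\le n$. By induction in \eqref{first}, epoch $0$ visits $X^1,\dots,X^{n+1}$, and the planar part of each of its directions $v^1,\dots,v^n$ is $v$. The planar part of $(w_1,v_1)$ is therefore $(\omega,v)$.

From then on, the third coordinate follows the scalar iteration and stays in $(0,Z\zeta^{n+1}]$, where the bumps vanish. The planar part follows the cycle of Lemma \ref{lem:cycle}.

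For general $T$, the method with step-size $\eta$ on $P/T$ produces the same points as the method with step-size $1/(n+1)$ on $P$. Take $c_1=\gamma/2$ and $C_1=\max\{L_0+\gamma,\,4(n_0+1)\}$. The hypotheses then make $P/T$ an $L$-smooth, $\mu$-strongly convex function, and they give $n+1=T/\eta\ge n_0+1$. \qed

\subsection{The complexity}

\begin{lemma}\label{lem:ig}
Let $\eta\le4/L$, $TL\ge84$ and $\kappa\ge12$. Put $h=\max\{\mu,7/T\}$ and suppose that $\delta\ge4h$. Then \SSA{} with \textbf{IG} diverges on some problem satisfying Assumption \ref{ass}.
\end{lemma}

\begin{proof}
The hypotheses give $n\ge20$ and $h\le L/12$. Let $k=\lceil n/2\rceil$ and $H=hn/(n-k)\in[2h,3h]$, so that $\eta H\le1$. On $\R$, take $f_i=\xi_iw$ for $i\le k$ and $f_i=\frac H2w^2+\xi_iw$ for $i>k$, where $\sum_i\xi_i=0$. Then $P=\frac h2w^2$, and Assumption \ref{ass} holds.

In epochs $s\ge1$ we have $v^i=(1-\eta H)^{\max\{i-k,0\}}v_s$. So $w^i=w_s-t_iv_s$, where $t_i$ is nondecreasing, $t_{k+1}\ge T/2$ and $t_{n+1}-t_{k+1}\le1/H$. Let $\bar t$ be the mean of $t_{k+1},\dots,t_n$. An epoch multiplies $(w_s,v_s)$ by
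\[
\begin{pmatrix}1&-t_{n+1}\\h&-h\bar t\end{pmatrix}.
\]
The trace is at most $-5/2$ and the determinant lies in $[0,1/2]$. The eigenvalues are therefore real and distinct, and one is less than $-1$. Neither coordinate vector is an eigenvector, so $|w_s|\to\infty$ whenever $w_1\ne0=v_1$.

To reach such a state, start at $w_0=0$. In \eqref{first}, choose $\xi_1,\dots,\xi_{n-1}$ successively so that $w^k=1$ and $w^i=0$ for the other $i\le n$. Let $\xi_n$ make the sum zero. Then $v_1=0$ and $w_1=\eta H\neq0$.
\end{proof}

\paragraph{Proof of Corollary \ref{cor}.}
The upper bounds follow from Theorem \ref{th:upper}, with $T=1/(5L)$ in (a) and $\eta=1/L$ in (b). For the lower bound, take $C=\max\{4C_1,84/c_1\}$ and consider four cases.
\begin{itemize}
\item If $\eta>4/L$, Lemma \ref{lem:quad}(c) with a suitable $h\in(\max\{\mu,4/\eta\},L]$ gives $\rho(\eta)\ge1$.
\item If $T<C_1/L$, Lemma \ref{lem:quad}(a) with $h=\mu$ gives $\rho(\eta)\ge1-2C_1/\kappa$.
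\item If $\eta\le4/L$ and $C_1/L\le T\le c_1/\mu$, Theorem \ref{th:cycle} gives $\rho(\eta)\ge1$.
\item If $\eta\le4/L$ and $T>c_1/\mu$, then $n+1>c_1\kappa/4$, which excludes $n\le\kappa/C$. Hence $\delta\ge C\mu$, and Lemma \ref{lem:ig} gives $\rho(\eta)\ge1$. \qed
\end{itemize}

\paragraph{No Full Grad SVRG.}
On identical terms, Algorithm 1 of \cite{med} makes $n$ steps on the same tilted function and averages the gradients at $w^0,\dots,w^{n-1}$. Its epoch $0$ does not move and returns $v_1=\nabla P(w_0)$. Theorem \ref{th:cycle} (with the cycle starting at $s=2$) and the lower bound for $n\le\kappa/C$ hold for this method after three changes.
\begin{itemize}
\item Put $T=n\eta$, and replace $1-\eta$ by $1$ in \eqref{vplus} and in the choice of $v$.
\item In \eqref{matrix}, replace $q^{n+1}$ by $q^n$ and take $m=\frac1n\sum_{i=0}^{n-1}q^i$.
\item Place the bumps on the first $n$ points of epoch $1$.
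\end{itemize}
So for $n\le\kappa/C$, no constant step-size improves the bound $O(n\kappa\log\frac1\varepsilon)$ of that method.

\section{Missing proofs for Section \ref{theory}: upper bounds}

Put $\phi_i=f_i-P$. Then $\sum_i\phi_i=0$, and each $\nabla\phi_i$ is $(\delta/2)$-Lipschitz. Within an epoch, write $e^i=v^i-\nabla P(w^i)$, and let $\Lambda$ be the length of the path of the iterates. For both algorithms, $e^i-e^{i-1}=\nabla\phi_{\pi^i}(w^i)-\nabla\phi_{\pi^i}(w^{i-1})$, so
\begin{equation}\label{drift}
\|e^i-e^j\|\le\delta\Lambda/2\qquad(0\le i,j\le n).
\end{equation}
Also $v^i=(I-\eta A_i)v^{i-1}$, where $A_i$ is the average of $\nabla^2f_{\pi^i}$ on $[w^{i-1},w^i]$. For $\eta\le1/L$, the norms $\|v^i\|$ are thus nonincreasing, as in Lemma 3 of \cite{bt}. We also use the standard consequence of smoothness
\begin{equation}\label{descent}
P(w-tu)\le P(w)-\frac t2\|\nabla P(w)\|^2-\frac t2(1-tL)\|u\|^2+\frac t2\|u-\nabla P(w)\|^2.
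\end{equation}

\paragraph{Proof of Theorem \ref{th:upper}.}
(i) Put $\alpha=TL\le1/5$ and $g=\nabla P(w_s)$. Since $\Lambda\le T\|v_s\|$, we have $\|v^i-v_s\|\le\alpha\|v_s\|$ and
\[
\|e_{s+1}\|=\Big\|\frac1n\sum_{i=1}^n\big(\nabla f_{\pi^i}(w^i)-\nabla f_{\pi^i}(w^{n+1})\big)\Big\|\le\alpha\|v_s\|.
\]
Apply \eqref{descent} with $t=T$ and $u=\frac1{n+1}\sum_{i=0}^nv^i$. Since $\|u-g\|^2\le2\|e_s\|^2+2\alpha^2\|v_s\|^2$,
\[
V_{s+1}\le P(w_s)-P^*-\frac T2\|g\|^2+T\|e_s\|^2+3T\alpha^2\|v_s\|^2.
\]
Now use $\|v_s\|^2\le2\|g\|^2+2\|e_s\|^2$, $6\alpha^2\le1/4$ and $\|g\|^2\ge2\mu(P(w_s)-P^*)$ to get
\[
V_{s+1}\le(1-\mu T/2)(P(w_s)-P^*)+\tfrac54T\|e_s\|^2\le(1-\mu T/2)V_s.
\]

(ii) Here $A_i\succeq\frac\mu2I$, so $\|v^i\|\le(1-\eta\mu/2)^i\|v_s\|$ and $\Lambda\le2\|v_s\|/\mu$. Since $\sum_i\phi_i=0$,
\[
v_{s+1}=\frac1n\sum_{i=1}^n(v^i-e^i)+\frac1n\sum_{i=1}^n\big(\nabla\phi_{\pi^i}(w^i)-\nabla\phi_{\pi^i}(w^0)\big).
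\]
With \eqref{drift}, this gives
\[
\|v_{s+1}+e^j\|\le\frac{\Lambda}{n\eta}+\delta\Lambda\qquad(0\le j\le n).
\]
Taking $j=0$ yields $\|v_{s+1}\|\le\|e_s\|+\theta\|v_s\|$.

Next, $\nabla P(w^{n+1})+e^n=(I-\eta A)v^n$, where $A$ is an average of Hessians of $P$. This vector has norm at most $\|v^n\|\le\Lambda/(n\eta)$. Taking $j=n$ therefore yields $\|e_{s+1}\|\le2\Lambda/(n\eta)+\delta\Lambda\le\theta\|v_s\|$. Hence
\[
N_{s+1}\le\sqrt\theta\,\|e_s\|+(\theta^{3/2}+\theta)\|v_s\|\le(\sqrt\theta+\theta)N_s.
\]
The hypotheses give $\theta\le1/8$, so $\sqrt\theta+\theta<1/2$. Note that $N_s$ controls the error, because $\mu\|w_s-w^*\|\le\|v_s\|+\|e_s\|$. \qed

\paragraph{Proof of Theorem \ref{th:fix}.}
Let $\Lambda_s$ be the path length in epoch $s$, so that $\Lambda_s^2\le n\eta Q_s$. Unrolling line \ref{line} gives $v_{s+1}=\frac1n\sum_{i=1}^n\big(\nabla f_{\pi^i}(w^i)+\sum_{j>i}d_j\big)$. The contributions of $P$ telescope, and therefore
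\[
e_{s+1}=\frac1n\sum_{i=1}^n\Big(\nabla\phi_{\pi^i}(w^i)-\nabla\phi_{\pi^i}(w^n)+e^n-e^i\Big),\qquad\|e_{s+1}\|\le\delta\Lambda_s.
\]
By \eqref{drift}, throughout an epoch $s\ge1$ we have $\|e^i\|^2\le2\delta^2n\eta(Q_{s-1}+Q_s)$. Inequality \eqref{descent} and strong convexity give
\[
P(w^{i+1})-P^*\le(1-\eta\mu)(P(w^i)-P^*)-\frac\eta4\|v^i\|^2+\frac\eta2\|e^i\|^2.
\]
Unroll this over the epoch, using $(1-\eta\mu)^n\ge1/2$ and $n\eta\delta\le1/6$:
\[
P(w_{s+1})-P^*\le(1-\eta\mu)^n(P(w_s)-P^*)-\frac18Q_s+\frac1{36}(Q_{s-1}+Q_s).
\]
The claimed contraction follows from $\frac18-\frac1{36}\ge\frac1{16}$ and $\frac1{36}\le\frac12\cdot\frac1{16}$. An epoch costs $2n$ calls, so the total is $O(\frac1{\eta\mu}\log\frac1\varepsilon)$. \qed

\end{document}
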